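\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ds}{D_\mathrm{s}}
\newcommand{\Da}{D_\mathrm{a}}
\newcommand{\bt}{\bar{\theta}}
\newcommand{\ba}{\bar{\alpha}}

\begin{document}

\title{The Worst-Case Rate Loss of Encoding\\ the Semantic State First}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic source consists of a hidden state and an observation, each with its own distortion constraint. A layered code reproduces the state from a base layer and the observation from both layers. Such a code may lose rate twice: in the base layer, against the best code for the state alone, and in total, against the best joint code. For a finite-variance Euclidean state under squared error, with an arbitrary observation and appearance metric, we determine exactly which pairs of losses per state dimension can be guaranteed for all sources in all dimensions. In particular, an optimal base layer costs at most one bit per state dimension in total rate, and this constant is approached as the dimension grows. For jointly Gaussian sources the corresponding region is found in every fixed dimension. For a state with $K$ classes under Hamming distortion, the worst-case weighted loss is found up to an additive constant and is of order $\log K$.
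\end{abstract}

\section{Introduction}
\label{sec:intro}

Since the work of Koshelev \cite{koshelev80} and of Equitz and Cover \cite{equitz91}, it has been known that describing a source in two stages is sometimes free and sometimes not. The semantic source model of Liu, Zhang and Poor \cite{liu21} \cite{liu22} leads to a two-stage problem in which the stages serve different purposes. In that model an encoder sees an extrinsic observation, and a decoder reproduces both this observation and an intrinsic state behind it. The least rate is the state-observation rate-distortion function (SORDF). In their classification example, the SORDF is bounded by a code that describes the state first and the observation afterwards \cite[Prop.~6]{liu21}. This order lets a machine stop reading after the first layer, and it is used in scalable image codecs, where the efficiency of that layer is a recognized concern \cite{choi22} \cite{foroutan23}.

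In this paper we ask how much this order of description can cost. We compare the base layer with the best code for the state alone, and the two layers together with the SORDF. For a finite-variance state in $\reals^l$ under squared error, we bound each weighted sum of the two losses by $l$ times an explicit constant, whatever the observation and its distortion metric may be. We then show that every one of these constants is approached as $l \to \infty$. This determines the whole region of per-dimension loss pairs that can be guaranteed universally. We also solve the jointly Gaussian case for each $l$, and the $K$-class case up to an additive constant.

Among related results, the rate region of a given two-stage problem is known \cite{rimoldi94} \cite{effros99} \cite{kostina19}. Source-independent loss bounds go back to the additive-noise argument of Zamir \cite{zamir96}; see also \cite{tian08}. When both stages reproduce the same variable under squared error, Lastras and Berger \cite{lastras01} bounded both losses by $1/2$ bit, and the second by one bit when the first is zero. Feng and Effros \cite{feng03} lowered these constants to $0.3802$ and $0.7250$ bit. The additive-noise argument also gives a one-bit bound in our setting. What is new at that end of our region is that the bound cannot be lowered. The closest work with different goals at the two stages is that of Nayak, Tuncel, G\"und\"uz and Erkip \cite{nayak10}, who found that a bivariate Gaussian source with an optimal first stage can lose as much as $1/2$ bit at the second. This is the endpoint, for $l = 1$, of our Gaussian region. To our knowledge, the worst-case tradeoff between the two losses has not been determined before.

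Section \ref{sec:formulation} defines the losses, and Section \ref{sec:main} characterizes their worst case under squared error. Gaussian states and classification are treated in Section \ref{sec:gaussian} and Section \ref{sec:classification}, and Section \ref{sec:conclusion} concludes. Three lemmas are proved in the Appendix.

\section{Problem Formulation}
\label{sec:formulation}

Alphabets are standard Borel and logarithms are natural. A memoryless source is a pair $(S, X)$, where $S$ is the state and $X$ is the observation. A \emph{test channel} generates $(\hat{S}, \hat{X})$ from $X$ alone. Given a semantic metric $d_\mathrm{s} \geq 0$ and an appearance metric $d_\mathrm{a} \geq 0$, it is \emph{feasible} if
\[
\E d_\mathrm{s}(S, \hat{S}) \leq \Ds, \qquad \E d_\mathrm{a}(X, \hat{X}) \leq \Da.
\]
The SORDF $R(\Ds, \Da)$ is the infimum of $I(X; \hat{S}, \hat{X})$ over feasible test channels \cite[Thm.~1]{liu21}, and $R(\Ds, \infty)$ is the infimum of $I(X; \hat{S})$ under the first constraint only. An \emph{instance} is a choice of source, metrics and distortion levels with $R(\Ds, \Da) < \infty$.

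A layered code sends a base layer of rate $R_1$, from which the state is reproduced, and then raises the total rate to $R_2$ to reproduce the observation. As usual \cite{witsenhausen80}, $d_\mathrm{s}$ may be replaced by its conditional expectation given $X$. For finite alphabets, $(R_1, R_2)$ is therefore achievable if and only if $R_1 \geq I(X; \hat{S})$ and $R_2 \geq I(X; \hat{S}, \hat{X})$ for some feasible test channel \cite{rimoldi94}; see \cite{effros99} for general alphabets. Our results concern this single-letter region. The \emph{losses} of a test channel are
\begin{equation}
L_1 = I(X; \hat{S}) - R(\Ds, \infty), \qquad L_2 = I(X; \hat{S}, \hat{X}) - R(\Ds, \Da).
\end{equation}
Both are convex in the test channel, and nonnegative if it is feasible. The \emph{loss region} $\mathcal{L}$ is the closure of the set of $(a, b)$ such that $a \geq L_1$ and $b \geq L_2$ for some feasible test channel. For $0 < \theta < 1$, write $\bt = 1 - \theta$ and define the \emph{weighted loss}
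\begin{equation}
\Lambda(\theta) = \inf \{\theta L_1 + \bt L_2 : \text{the test channel is feasible}\}.
\end{equation}
The set $\mathcal{L}$ is closed, convex, upward closed and contained in the nonnegative quadrant. By separation,
\begin{equation}
\label{eqn:support}
(a, b) \in \mathcal{L} \iff \theta a + \bt b \geq \Lambda(\theta) \ \text{ for all } 0 < \theta < 1.
\end{equation}

We denote by $\mathcal{Q}_l$ the class of instances in which $S$ and $\hat{S}$ take values in $\reals^l$, $\E\|S\|^2 < \infty$, and $d_\mathrm{s}(s, \hat{s}) = \|s - \hat{s}\|^2$. Nothing further is assumed about $X$ or $d_\mathrm{a}$. On $\reals^l$ we use the normalized quantities $|z|^2 = \|z\|^2 / l$ and $\langle y, z \rangle = y^\top z / l$. The density of $\mathcal{N}(0, v \mathbf{I})$ is $\phi_v$, and $N$ always denotes a fresh independent $\mathcal{N}(0, \mathbf{I})$ vector.

\section{Characterization of the Worst-Case Loss}
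\label{sec:main}

For $0 < \theta < 1$, let $\gamma = \frac{1}{2}\big(\bt + \sqrt{4 + \bt^2}\big)$, and put
\begin{gather}
\mu = \theta \gamma^2, \qquad \nu = \theta \gamma (1 + \gamma), \qquad \beta = \frac{1}{2} \log \frac{1 + \gamma}{\gamma^2}, \nonumber\\
\label{eqn:Psi}
\Psi(\theta) = \frac{\theta^2}{2} \log \frac{1}{\mu} + \frac{\theta \bt}{2} \log \frac{4}{\nu} + \bt \beta.
\end{gather}
Call a pair $(a, b)$ \emph{universal} if $(la, lb) \in \mathcal{L}$ for every $l$ and every instance in $\mathcal{Q}_l$. Our main result is the following.

\begin{thm}
\label{thm:main}
Let $0 < \theta < 1$.
\begin{enumerate}
\item Every instance in $\mathcal{Q}_l$ satisfies $\Lambda(\theta) \leq l \Psi(\theta)$.
\item As $l \to \infty$, there are instances in $\mathcal{Q}_l$ with $\Lambda(\theta) \geq l \Psi(\theta) - O(\sqrt{l})$. In these instances $X \in \reals^{2l}$, the state is a linear function of $X$, and $d_\mathrm{a}$ is squared error.
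\end{enumerate}
Hence $(a, b)$ is universal if and only if $\theta a + \bt b \geq \Psi(\theta)$ for all $0 < \theta < 1$.
\end{thm}

The last assertion follows from the two parts and (\ref{eqn:support}). In proving the two parts we use $\bt \gamma = \gamma^2 - 1$ and its consequences
\begin{equation}
\label{eqn:identities}
\theta \gamma = 1 + \gamma - \gamma^2, \qquad 1 - \mu = (\gamma - 1)^2 (\gamma + 1), \qquad 2 - \nu = (\gamma - 1)(\gamma^2 + \gamma - 1).
\end{equation}
Since $1 < \gamma < 2$, these give $\beta > 0$, $0 < \mu < 1$ and $0 < \nu < 2$.

\subsection{Two Reference Descriptions}
\label{subsec:reference}

This subsection applies to any instance. Fix $\eta > 0$. Let $(V, \hat{X})$ be the output of a feasible test channel with $I(X; V, \hat{X}) \leq R(\Ds, \Da) + \eta$. Let $C$ be a reproduction of the state that meets the semantic constraint with $I(X; C) \leq R(\Ds, \infty) + \eta$, drawn conditionally independently of $(V, \hat{X})$ given $X$. Thus $V$ suits the total rate and $C$ suits the base layer. With
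\[
k = I(X; C | V),
\]
we have $I(X; C) = I(X, V; C) = I(V; C) + k$, and all these quantities are finite.

Let $U$ be generated from $(X, V, C)$ and fresh randomness, and consider the test channel with output $(U, \hat{X})$. The Markov chain $\hat{X} \leftrightarrow (X, V) \leftrightarrow U$ gives $I(X; U | V, \hat{X}) \leq I(X; U | V)$. Hence, by the chain rule,
\begin{align}
\label{eqn:L2}
L_2 &\leq I(X; U | V) + \eta,\\
\label{eqn:L1a}
L_1 &\leq I(X; U) - I(X; C) + \eta\\
\label{eqn:L1b}
&\leq I(X; U | V) + I(V; U) - I(V; C) - k + \eta.
\end{align}

\subsection{Achievability}

We have no control over $k$. We therefore build one base layer that is good when $k$ is small and another that is good when $k$ is large, and mix them so that $k$ cancels. The first is more accurate than required and the second less. For the second we need to weaken the dependence between the input and output of a Gaussian channel while keeping the conditional law of the output fixed. Put $g(\rho) = -\frac{1}{2} \log (1 - \rho^2)$.

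\begin{lem}
\label{lem:coupling}
Let $W \in \reals^l$ be jointly distributed with $V$, with $\E|W|^2 = 1$. Let $0 < \rho \leq \rho_0 < 1$ and $Y = \rho_0 W + \sqrt{1 - \rho_0^2}\, N$. For every $\eta > 0$ one can generate $Y^*$ from $(V, W)$ so that $(V, Y^*)$ has the law of $(V, Y)$, and
\[
\E \langle W, Y^* \rangle \geq \rho, \qquad I(W; Y^* | V) \leq l g(\rho) + \eta.
\]
\end{lem}

\textit{Proof of Theorem \ref{thm:main}, part 1:} Let $T = \E[S | X]$ and $\mathsf{mmse} = \E\|S - T\|^2$, so that $\E\|S - \hat{S}\|^2 = \mathsf{mmse} + \E\|T - \hat{S}\|^2$ \cite{wolf70}. If $\Ds = \mathsf{mmse}$, then $\hat{S} = T$ is forced and $\Lambda(\theta) = 0$. Otherwise we rescale the state so that the semantic constraint reads
\begin{equation}
\label{eqn:normalized}
\E|T - \hat{S}|^2 \leq 1.
\end{equation}
Take $V$ and $C$ as in Section \ref{subsec:reference}. Adding independent noise to them increases neither rate, so we may assume $\E|T - V|^2 = \E|T - C|^2 = 1$. Put
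\[
M = \frac{V - C}{2}, \qquad Q = T - \frac{V + C}{2}, \qquad \delta = \E|Q|^2.
\]
Since $T - C = Q + M$ and $T - V = Q - M$, we have $\E\langle M, Q \rangle = 0$ and $\E|M|^2 = 1 - \delta$. In particular $0 \leq \delta \leq 1$.

\emph{First base layer.} Let
\[
U_1 = C + (1 - \mu) M + \sqrt{\mu (1 - \mu)(1 - \delta)}\, N.
\]
Then $T - U_1$ is $Q + \mu M$ minus the noise term, so
\begin{equation}
\label{eqn:dist1}
\E|T - U_1|^2 = 1 - (1 - \mu)(1 - \delta).
\end{equation}
The Gaussian capacity bound gives $I(X; U_1 | C) \leq \frac{l}{2} \log \frac{1}{\mu}$, and data processing gives $I(X; U_1 | V) \leq k$. By (\ref{eqn:L2}) and (\ref{eqn:L1a}), the losses of $(U_1, \hat{X})$ satisfy
\begin{equation}
\label{eqn:loss1}
\theta L_1 + \bt L_2 \leq \frac{\theta l}{2} \log \frac{1}{\mu} + \bt k + \eta.
\end{equation}

\emph{Second base layer.} Apply Lemma \ref{lem:coupling} with
\[
W = T - V, \qquad \rho_0 = \frac{\sqrt{\nu}}{2}, \qquad \rho = \frac{\theta \gamma}{\sqrt{\nu}} \Big(1 + \frac{(\gamma - 1) \delta}{2}\Big),
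\]
noting that $\rho \leq \rho_0$ because $\delta \leq 1$. Let $U_2 = V + \sqrt{\nu}\, Y^*$. Since $\E|Y^*|^2 = 1$,
\begin{equation}
\label{eqn:dist2}
\E|T - U_2|^2 \leq 1 + \nu - 2 \sqrt{\nu} \rho = 1 + \theta \gamma (\gamma - 1)(1 - \delta).
\end{equation}
Also $I(X; U_2 | V) \leq l g(\rho) + \eta$. To bound $I(V; U_2)$, we use that $(V, U_2)$ has the same law as $(V, U')$, where
\[
U' = V + \sqrt{\nu}\, Y = C + \frac{4 - \nu}{2} M + \frac{\nu}{2} Q + \frac{\sqrt{\nu (4 - \nu)}}{2} N.
\]
Here $\E|U' - C|^2 = (4 - \nu)(1 - \tau \delta)$, with $\tau = 2(2 - \nu)/(4 - \nu) \in (0, 1)$. Comparing this with the noise variance gives
\[
I(V; U_2) - I(V; C) = I(V; U') - I(V; C) \leq I(V; U' | C) \leq \frac{l}{2} \log \frac{4 (1 - \tau \delta)}{\nu}.
\]

We next show that
\begin{equation}
\label{eqn:collinear}
g(\rho) + \frac{\theta}{2} \log (1 - \tau \delta) \leq \beta.
\end{equation}
Expanding $\rho^2$ and using $\delta^2 \leq \delta$ and (\ref{eqn:identities}), we get
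\[
1 - \rho^2 \geq \frac{\gamma^2}{1 + \gamma} (1 - \theta \tau' \delta), \qquad \tau' = \frac{(\gamma - 1)(\gamma + 3)}{4 \gamma}.
\]
Moreover, since $4 - \nu = \gamma^3 - 2\gamma + 3$,
\[
\tau - \tau' = \frac{(\gamma - 1)^2 (9 + 14 \gamma + 4 \gamma^2 - \gamma^3)}{4 \gamma (4 - \nu)} \geq 0.
\]
Thus $1 - \theta \tau' \delta \geq 1 - \theta \tau \delta \geq (1 - \tau \delta)^\theta$, which proves (\ref{eqn:collinear}). By (\ref{eqn:L2}) and (\ref{eqn:L1b}), the losses of $(U_2, \hat{X})$ therefore satisfy
\begin{equation}
\label{eqn:loss2}
\theta L_1 + \bt L_2 \leq l \beta + \frac{\theta l}{2} \log \frac{4}{\nu} - \theta k + 2 \eta.
\end{equation}

\emph{Mixing.} Use the first test channel with probability $\theta$ and the second with probability $\bt$. Both meet the appearance constraint. Since $\bt \gamma (\gamma - 1) = 1 - \mu$, (\ref{eqn:dist1}) and (\ref{eqn:dist2}) show that the mixture meets (\ref{eqn:normalized}). By convexity, its weighted loss is at most $\theta$ times the bound (\ref{eqn:loss1}) plus $\bt$ times the bound (\ref{eqn:loss2}). The terms in $k$ cancel, leaving at most $l \Psi(\theta) + 2 \eta$. Letting $\eta \to 0$ completes the proof. $\Box$

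\subsection{Converse}

The proof above suggests looking for sources with $\delta = 0$, in which the state lies midway between its two reference descriptions. The next lemma makes the appearance constraint demand one of the two.

\begin{lem}
\label{lem:embedding}
Let $C \in \reals^l$ have finite second moment, let $Z \sim \mathcal{N}(0, \mathbf{I})$ be independent of $C$, and put
\begin{equation}
\label{eqn:source}
S = T = C + Z, \qquad V = C + 2Z, \qquad X = (V, \epsilon T).
\end{equation}
Let both metrics be squared error and let $\Ds = l$. For every $\eta > 0$ there are $\epsilon, \Da > 0$ such that $R(\Ds, \Da) < \infty$ and every feasible test channel has $L_2 \geq I(T; \hat{S} | V) - \eta$.
\end{lem}

We will take $C$ uniform on a codebook that is nowhere much denser than average. The following is a form of the standard list-decoding property of random Euclidean codes; compare \cite{zhang22}.

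\begin{lem}
\label{lem:codebook}
Let $\sigma > 0$ and $f(z) = \min\{1, (\sigma / |z|)^l\}$. For all large $l$ there is a set $\mathcal{C}$ of $m = l^l$ points in $\{z : |z| \leq l \sigma\}$ such that $\sum_{c \in \mathcal{C}} f(c - y) \leq e l^2$ for every $y \in \reals^l$.
\end{lem}

\textit{Proof of Theorem \ref{thm:main}, part 2:} Define
\begin{equation}
\label{eqn:kappa}
\kappa = \frac{\theta}{2} \log \frac{4 \mu}{\nu} + \beta + \frac{1}{2} \Big(1 - \frac{1}{\gamma}\Big).
\end{equation}
As $4 \mu / \nu = 4 \gamma / (1 + \gamma) > 1$, we have
\[
0 < \kappa \leq \frac{1}{2} \log \frac{4}{\gamma} + \frac{1}{2} \Big(1 - \frac{1}{\gamma}\Big) \leq \log 2.
\]
Using $\theta / \mu = \gamma^{-2}$ and $1 - \bt / \gamma - \gamma^{-2} = 0$, we can rewrite (\ref{eqn:Psi}) as
\begin{equation}
\label{eqn:Psi2}
\Psi(\theta) = \bt \kappa + \frac{\theta}{2} \log \frac{e}{\mu} - \frac{1}{2 \gamma^2}.
\end{equation}
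Take $\mathcal{C}$ from Lemma \ref{lem:codebook} with $\sigma = 2 e^{-\kappa} \geq 1$, let $C$ be uniform on $\mathcal{C}$, and take the instance of Lemma \ref{lem:embedding} with $\eta = 1$. Since $C = 2T - V$, each of $X$, $(C, T)$ and $(C, V)$ determines the others. The choice $\hat{S} = C$ shows that $R(\Ds, \infty) \leq \log m$.

Consider any feasible test channel, and write $U = \hat{S}$. Put
\[
W = T - V = -Z, \qquad \Xi = U - V, \qquad \Delta = W - \frac{\Xi}{1 + \gamma}, \qquad \Omega = \max\{0, \kappa + \log |\Delta|\}.
\]
The estimate $\hat{C} = V + 2 \Xi / (1 + \gamma)$ is a function of $(V, U)$. It satisfies $C - \hat{C} = 2 \Delta$, and so $f(C - \hat{C}) = e^{-l \Omega}$.

\emph{Bound on $L_2$.} The Gaussian capacity bound gives
\[
H(C | V) \geq l \log l - \frac{l}{2} \log \Big(1 + \frac{l^2 \sigma^2}{4}\Big) \geq l \kappa - \frac{2}{l}.
\]
Given $(V, U)$, the numbers $f(c - \hat{C}) / (e l^2)$, $c \in \mathcal{C}$, sum to at most one. Hence $H(C | V, U) \leq l\, \E \Omega + \log (e l^2)$. Since $I(T; U | V) = I(C; U | V)$, Lemma \ref{lem:embedding} yields
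\begin{equation}
\label{eqn:conv2}
L_2 \geq l\, \E[\kappa - \Omega] - O(\log l).
\end{equation}

\emph{Bound on $L_1$.} Consider the following functions of $(X, U)$:
\[
F_1 = \frac{m\, \phi_\mu(T - U) f(C - T)}{\phi_1(T - C)}, \qquad F_2 = \frac{m\, \phi_\nu(V - U) f(C - \hat{C})}{\phi_4(V - C)}.
\]
The pairs $(C, T)$ and $(C, V)$ have densities $\phi_1(t - c)/m$ and $\phi_4(v - c)/m$. If $U$ is replaced by any constant, then summing over $c$ first and applying Lemma \ref{lem:codebook} shows that each $F_j$ has mean at most $e l^2$. The Donsker--Varadhan inequality therefore gives
\[
I(X; U) \geq \E \log \max\{F_1, F_2\} - \log (2 e l^2).
\]
Let $\zeta$ be the absolute value of $|Z|^2 - 1$, so that $\E \zeta \leq \sqrt{2 / l}$. Since $\sigma \geq 1$, we have $f(Z) \geq e^{-l \zeta / 2}$. It follows that $\frac{1}{l} \log (F_j / m) \geq A_j - \zeta$, where
\[
A_1 = \frac{1}{2} \log \frac{e}{\mu} - \frac{|T - U|^2}{2 \mu}, \qquad A_2 = \frac{1}{2} \log \frac{4e}{\nu} - \frac{|\Xi|^2}{2 \nu} - \Omega.
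\]
Consequently
\begin{equation}
\label{eqn:conv1}
L_1 \geq l\, \E \max\{A_1, A_2\} - O(\sqrt{l}).
\end{equation}

\emph{Combining the bounds.} We claim that, pointwise,
\begin{equation}
\label{eqn:pointwise}
\theta \max\{A_1, A_2\} + \bt (\kappa - \Omega) \geq \Psi(\theta) + \frac{1 - |T - U|^2}{2 \gamma^2} - \zeta.
\end{equation}
By (\ref{eqn:Psi2}), the right side equals $\theta A_1 + \bt \kappa - \zeta$. This settles the case $\Omega = 0$. If $\Omega > 0$, the inequality $\log u \leq u - 1$ gives
\[
\Omega \leq \kappa - \beta - \frac{1}{2} + \frac{1 + \gamma}{2 \gamma^2} |\Delta|^2.
\]
Expanding the squares, with $W - \Xi = T - U$, gives
\[
\frac{1 + \gamma}{\gamma^2} |\Delta|^2 + \frac{|\Xi|^2}{\gamma (1 + \gamma)} = \frac{|T - U|^2}{\gamma^2} + \frac{|Z|^2}{\gamma}.
\]
Since $\theta / \nu = 1 / (\gamma (1 + \gamma))$, we obtain
\begin{align*}
\theta A_2 + \bt (\kappa - \Omega)
&\geq \frac{\theta}{2} \log \frac{4e}{\nu} + \bt \kappa - \Big(\kappa - \beta - \frac{1}{2}\Big) - \frac{|T - U|^2}{2 \gamma^2} - \frac{|Z|^2}{2 \gamma}\\
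&= \theta A_1 + \bt \kappa + \frac{1 - |Z|^2}{2 \gamma},
\end{align*}
where the equality uses (\ref{eqn:kappa}). This proves (\ref{eqn:pointwise}). Now take expectations in (\ref{eqn:pointwise}) and use $\E|T - U|^2 \leq 1$, (\ref{eqn:conv2}) and (\ref{eqn:conv1}). We get $\theta L_1 + \bt L_2 \geq l \Psi(\theta) - O(\sqrt{l})$, uniformly over feasible test channels. $\Box$

Three operating points deserve to be stated separately.

\begin{prop}
\label{prop:points}
\begin{enumerate}
\item $(0, b)$ is universal if and only if $b \geq \log 2$, that is, one bit.
\item $(a, a)$ is universal if and only if $a \geq \sup_\theta \Psi(\theta)$.
\item No pair $(a, 0)$ is universal.
\end{enumerate}
\end{prop}

\textit{Proof:} Since $\log (e / \mu) \leq 1 / \mu$, (\ref{eqn:Psi2}) gives $\Psi(\theta) \leq \bt \kappa \leq \bt \log 2$. All three terms of (\ref{eqn:Psi}) are positive. Hence $\Psi(\theta) / \bt \geq \frac{\theta}{2} \log \frac{4}{\nu} + \beta$, which tends to $\log 2$ as $\theta \to 1$. Likewise $\Psi(\theta) / \theta \geq \frac{\bt}{2} \log \frac{4}{\nu}$, which tends to infinity as $\theta \to 0$. The three claims now follow from Theorem \ref{thm:main}. $\Box$

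Numerically, $\sup_\theta \Psi(\theta) \approx 0.350$ bit, attained near $\theta = 0.39$. So for a scalar state both rates can be kept within about $0.35$ bit of their optima, however large the observation is.

\section{Case Study: Gaussian Model}
\label{sec:gaussian}

The codebook in the converse is far from Gaussian. For Gaussian sources the loss is smaller, and its worst case can be found in every dimension. Define
\[
\Psi_\mathrm{G}(\theta) = \frac{1}{2} \log \frac{(1 + \theta)^{1 + \theta}}{(4 \theta)^\theta}.
\]

\begin{prop}
\label{prop:gaussian}
Fix $l \geq 1$, and consider the instances in $\mathcal{Q}_l$ for which $\E[S | X]$ is Gaussian. The supremum of $\Lambda(\theta)$ over them is $l \Psi_\mathrm{G}(\theta)$. The pair $(la, lb)$ lies in all their loss regions if and only if
\begin{equation}
\label{eqn:gaussian-region}
a \geq 0, \qquad b \geq \frac{1}{2} \log \frac{2}{1 + \sqrt{1 - e^{-2a}}}.
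\end{equation}
Both statements also hold for the subclass in which $(S, X)$ is jointly Gaussian and $d_\mathrm{a}$ is squared error.
\end{prop}

\textit{Proof:} For the upper bound, normalize as in (\ref{eqn:normalized}). By data processing, $R(\Ds, \infty)$ is the quadratic rate-distortion function of the Gaussian vector $T$ at distortion $l$. This function is continuous there. In Section \ref{subsec:reference} we may therefore take $C$ to be an affine function of $T$ plus independent Gaussian noise with a nonsingular covariance $\mathbf{\Sigma}$. Put $\alpha = 2 \theta / (1 + \theta)$, $\ba = 1 - \alpha$ and $\mathbf{B} = \E[(C - V)(C - V)^\top] \succ 0$, and let
\[
U = \alpha C + \ba V + (\alpha \ba \mathbf{B})^{1/2} N.
\]
Then $\E|T - U|^2 = \alpha \E|T - C|^2 + \ba \E|T - V|^2 \leq 1$. By (\ref{eqn:L2}) and (\ref{eqn:L1a}), $\Lambda(\theta) \leq J + \eta$, where
\[
J = \theta I(T, V; U) + \bt I(T; U | V) - \theta I(T; C).
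\]
Replace $(T, V)$ by a Gaussian pair with the same first and second moments. This leaves $\mathbf{B}$, $h(U | T, V)$ and $I(T; C)$ unchanged, and cannot decrease $h(U)$ or $h(U | V)$. It thus suffices to bound $J$ when all variables are jointly Gaussian.

Let $\mathbf{B}_0 = \mathrm{Cov}(C | V) \preceq \mathbf{B}$, and let $u_1, \ldots, u_l$ be the eigenvalues of $\mathbf{\Sigma}^{-1} \mathbf{B}_0$. Then $k = \frac{1}{2} \sum_i \log u_i$. Reducing the covariance of the noise added in $U$ to $\alpha \ba \mathbf{B}_0$ can only increase $I(T; U | V)$, so
\[
I(T; U | V) \leq \frac{1}{2} \log \frac{\det (\alpha \mathbf{B}_0)}{\det (\alpha^2 \mathbf{\Sigma} + \alpha \ba \mathbf{B}_0)} = \frac{1}{2} \sum_{i} \log \frac{u_i}{\alpha + \ba u_i}.
\]
The second-moment matrix of $U - C$ is $\ba \mathbf{B}$, so $I(V; U) - I(V; C) \leq I(V; U | C) \leq \frac{l}{2} \log \frac{1}{\alpha}$. Hence
\[
J = I(T; U | V) + \theta \big[I(V; U) - I(V; C) - k\big] \leq \frac{1}{2} \sum_i \log \frac{u_i^{\bt}}{\alpha^\theta (\alpha + \ba u_i)} \leq l \Psi_\mathrm{G}(\theta).
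\]
The last step is the AM--GM inequality $(1 + \theta)(\alpha + \ba u) = 2 \theta + \bt u \geq 2^\theta u^{\bt}$.

For the lower bound, apply Lemma \ref{lem:embedding} with $C \sim \mathcal{N}(0, P \mathbf{I})$. Then $(S, X)$ is jointly Gaussian and $R(\Ds, \infty) = \frac{l}{2} \log (P + 1)$. Take a feasible test channel with $U = \hat{S}$ and $I(X; U) < \infty$, and put $W = T - V$, $\Xi = U - V$ and $v = \E|\Xi|^2$. From $\E|W - \Xi|^2 \leq 1 = \E|W|^2$ we get $\E\langle W, \Xi \rangle \geq v / 2$, and so $\E|W - \Xi / 2|^2 \leq 1 - v / 4$. As $\mathrm{Cov}(W | V) = \frac{P}{P + 4} \mathbf{I}$, the maximum entropy bound gives
\[
I(V; U) \geq \frac{l}{2} \log \frac{P + 4}{v}, \qquad I(T; U | V) \geq \frac{l}{2} \log \frac{P / (P + 4)}{1 - v / 4},
\]
and in particular $0 < v < 4$. Since $I(X; U) = I(V; U) + I(T; U | V)$,
\[
\theta L_1 + \bt L_2 \geq \frac{l}{2} \log \frac{4}{v^\theta (4 - v)} - \frac{l}{2} \log \Big(1 + \frac{4}{P}\Big) - \eta.
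\]
The first term has minimum $l \Psi_\mathrm{G}(\theta)$, attained at $v = 4 \theta / (1 + \theta) < 2$. Now let $P \to \infty$ and $\eta \to 0$.

The same minimization shows that $\Psi_\mathrm{G}(\theta)$ is the minimum of $\theta a + \bt b$ along the curve
\[
a = \frac{1}{2} \log \frac{4}{v (4 - v)}, \qquad b = \frac{1}{2} \log \frac{4}{4 - v}, \qquad 0 < v \leq 2.
\]
This curve is the graph of the convex decreasing function in (\ref{eqn:gaussian-region}), so the region follows from (\ref{eqn:support}). $\Box$

At $a = 0$, (\ref{eqn:gaussian-region}) gives half a bit per dimension, in agreement with \cite{nayak10}. This is half the constant for general sources. The least common bound on the two losses is $\frac{1}{2} \log \frac{4}{3}$, about $0.208$ bit per dimension.

\section{Case Study: Classification}
\label{sec:classification}

Now let $S$ and $\hat{S}$ take values in a set of $K \geq 2$ classes, with Hamming distortion. The observation and its metric remain arbitrary. Here the worst-case loss is a constant fraction of the rate $\log K$ of an uncoded label, up to an additive constant.

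\begin{prop}
\label{prop:classification}
The supremum of the weighted loss over all $K$-class instances satisfies
\begin{equation}
\label{eqn:class}
\theta \bt \log \lfloor K / 2 \rfloor - \theta \log 2 \leq \sup \Lambda(\theta) \leq \theta \bt \log K.
\end{equation}
Hence a nonnegative pair $(a, b)$ lies in all their loss regions if $\sqrt{a} + \sqrt{b} \geq \sqrt{\log K}$, and only if $\sqrt{a + \log 2} + \sqrt{b} \geq \sqrt{\log \lfloor K / 2 \rfloor}$.
\end{prop}

\textit{Proof:} Let $r = R(\Ds, \infty)$, and take $C$ and $V$ as in Section \ref{subsec:reference}. The base layer $C$ has $L_1 \leq \eta$ and $L_2 \leq k + \eta \leq r + 2 \eta$. The base layer $V$ has $L_1 \leq \log K - r$ and $L_2 \leq \eta$. Mixing them with probabilities $\theta$ and $\bt$ cancels $r$ and proves the upper bound.

For the lower bound, let $K_2 = \lfloor K / 2 \rfloor$ and $K_1 = \lceil K_2^\theta \rceil \leq K_2$. Let $X = (X_1, X_2)$ have independent components, uniform on disjoint sets of $K_1$ and $K_2$ classes. Let $S$ equal $X_1$ or $X_2$ according to an independent fair coin. Take $\Ds = 1/2$, $d_\mathrm{a}(x, \hat{x}) = \mathbf{1}\{\hat{x} \neq x_2\}$ and $\Da = 0$. Sending $X_1$ or $X_2$, respectively, shows that $R(\Ds, \infty) \leq \log K_1$ and $R(\Ds, \Da) \leq \log K_2$.

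Every feasible test channel has $\hat{S} \in \{X_1, X_2\}$ and $\hat{X} = X_2$ almost surely. With $p = \Pr(\hat{S} = X_1)$,
\[
H(X | \hat{S}) \leq p \log K_2 + (1 - p) \log K_1, \qquad H(X | \hat{S}, \hat{X}) \leq (1 - p) \log K_1.
\]
Thus $L_1 \geq (1 - p) \log (K_2 / K_1)$ and $L_2 \geq p \log K_1$, so that
\[
\Lambda(\theta) \geq \min\{\theta \log (K_2 / K_1),\ \bt \log K_1\}.
\]
Since $K_2^\theta \leq K_1 \leq 2 K_2^\theta$, this gives (\ref{eqn:class}). The last assertion follows from (\ref{eqn:support}) and $\inf_\theta (a / \bt + b / \theta) = (\sqrt{a} + \sqrt{b})^2$. $\Box$

For a binary state, as in \cite[Sec.~V]{liu21}, both losses can thus be held to $1/4$ bit.

\section{Conclusion}
\label{sec:conclusion}

Under squared error for the state, the cost of describing the state first is controlled by its dimension alone, and the universal tradeoff between the two losses is given by $\Psi$. Two problems remain open. The first is the worst case over all sources in a fixed dimension $l$, which our results place between $l \Psi_\mathrm{G}(\theta)$ and $l \Psi(\theta)$, and within $O(\sqrt{l})$ of the latter. The second is the exact worst case for a fixed number of classes.

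\section*{Appendix: Proofs of the Lemmas}

Lemma \ref{lem:coupling} concerns couplings under an information constraint, as studied in \cite{bai23}. Its proof uses a discrete form of the known expression for the entropy cost of reversing a diffusion; see \cite{follmer85}.

\textit{Proof of Lemma \ref{lem:coupling}:} Call $Y^*$ admissible if it is generated from $(V, W)$ and $(V, Y^*)$ has the law of $(V, Y)$. The variable $Y$ itself is admissible, with $\E\langle W, Y \rangle = \rho_0$ and $I(W; Y | V) \leq l g(\rho_0)$. So we may assume $\rho < \rho_0$.

We first construct, for each $0 \leq r < \rho_0$, an admissible $Y_2$ such that
\begin{equation}
\label{eqn:tangent}
\frac{1}{l} I(W; Y_2 | V) \leq g(r) + g'(r) \big(\E\langle W, Y_2 \rangle - r\big).
\end{equation}
Let $\Pi_t(y' | y) = \phi_{1 - t^2}(y' - t y)$. This kernel is reversible with respect to $\phi_1$, and composing such kernels multiplies their parameters. Put $t = \sqrt{r / \rho_0}$ and draw $Y_1$ from $\Pi_t(\cdot | Y)$. Then draw $Y_2$ afresh from the conditional law of $Y$ given $(V, Y_1)$, so that $Y_2$ is admissible. Let $p_0(\cdot | v)$ and $p_1(\cdot | v)$ be the densities of $Y$ and $Y_1$ given $V = v$. By reversibility, the last step has transition density
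\[
\Pi_t(y_2 | y_1)\, \frac{p_0(y_2 | v) / \phi_1(y_2)}{p_1(y_1 | v) / \phi_1(y_1)}.
\]
Let $J_i$ be the relative entropy of $p_i(\cdot | V)$ with respect to $\phi_1$, averaged over $V$. Then
\[
0 \leq J_1 \leq J_0 = \frac{l}{2} \log (2 \pi e) - h(Y | V) < \infty.
\]
Compare the law of $(V, W, Y, Y_1, Y_2)$ with the law obtained when the last step uses $\Pi_t$ instead. Their relative entropy is $J_0 - J_1 \leq J_0$. Under the second law, $Y_2$ given $(V, W)$ has density $\Pi_r(\cdot | W)$. Data processing therefore gives
\[
-h(Y_2 | V, W) + \frac{l}{2} \log \big(2 \pi (1 - r^2)\big) + \frac{l \big(1 + r^2 - 2 r \E\langle W, Y_2 \rangle\big)}{2 (1 - r^2)} \leq J_0.
\]
Since $h(Y_2 | V) = h(Y | V)$ and $g'(r) = r / (1 - r^2)$, this is (\ref{eqn:tangent}).

Let $\mathcal{A}$ be the closure of the set of $(c, i)$ such that $c \leq \E\langle W, Y^* \rangle$ and $l i \geq I(W; Y^* | V)$ for some admissible $Y^*$. It is convex, because mixtures of admissible channels are admissible, and it contains $(\rho_0, g(\rho_0))$. Suppose that $(\rho, g(\rho)) \notin \mathcal{A}$. Then there are $\lambda_0, \lambda \geq 0$ with
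\[
\lambda_0 i - \lambda c > \lambda_0 g(\rho) - \lambda \rho \quad \text{for all } (c, i) \in \mathcal{A}.
\]
Testing at $(\rho_0, g(\rho_0))$ shows that $\lambda_0 > 0$, say $\lambda_0 = 1$, and then that $\lambda < g'(\rho_0)$ by convexity of $g$. So $\lambda = g'(r)$ for some $0 \leq r < \rho_0$. But (\ref{eqn:tangent}) gives a point of $\mathcal{A}$ with $i - \lambda c \leq g(r) - \lambda r \leq g(\rho) - \lambda \rho$, a contradiction.

Thus $(\rho, g(\rho)) \in \mathcal{A}$. Take an admissible channel that comes close enough to this point, and mix it with a small proportion of the channel producing $Y$. Since $\rho_0 > \rho$, this gives the required $Y^*$. $\Box$

\textit{Proof of Lemma \ref{lem:embedding}:} For $t$ slightly less than one,
\[
\E|T - tV|^2 = (1 - t)^2 \E|C|^2 + (1 - 2t)^2 < 1.
\]
Fix such a $t > 0$, and choose $\Da > 0$ with $(\E|T - tV|^2)^{1/2} + t \sqrt{\Da / l} \leq 1$. Let $R_V$ be the quadratic rate-distortion function of $V$. It is finite and convex on $(0, \infty)$, hence continuous there. If $\hat{V}$ reproduces $V$ with distortion at most $\Da - \epsilon^2 \E\|T\|^2$, then $\hat{S} = t \hat{V}$ and $\hat{X} = (\hat{V}, 0)$ are feasible. So $R(\Ds, \Da) \leq R_V(\Da) + \eta$ for small $\epsilon$. On the other hand, every feasible test channel satisfies
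\[
I(X; \hat{S}, \hat{X}) = I(V; \hat{S}, \hat{X}) + I(T; \hat{S}, \hat{X} | V) \geq R_V(\Da) + I(T; \hat{S} | V).
\]
Subtracting proves the lemma. $\Box$

\textit{Proof of Lemma \ref{lem:codebook}:} Draw $m = l^l$ independent uniform points from the ball $\mathcal{B} = \{z : |z| \leq l \sigma\}$. They are almost surely distinct. Let $G(y)$ be the sum of $f(c - y)$ over these points. Since $f$ is radially nonincreasing, $\E G(y) \leq \E G(0)$, and polar coordinates give $\E G(0) = 1 + l \log l$. The summands are independent and lie in $[0, 1]$, so
\[
\Pr\big(G(y) > l^2\big) \leq e^{-l^2}\, \E e^{G(y)} \leq \exp\big((e - 1)(1 + l \log l) - l^2\big).
\]
The ball $\mathcal{B}$ has a $(\sigma / l)$-net of at most $(1 + 2 l^2)^l$ points. By the union bound, for large $l$ some realization has $G \leq l^2$ on the whole net.

If $|y - y'| \leq \sigma / l$, then $\max\{\sigma, |c - y'|\} \leq (1 + 1/l) \max\{\sigma, |c - y|\}$, so $f(c - y) \leq e f(c - y')$. Hence $G \leq e l^2$ on $\mathcal{B}$. Finally, projecting a point $y$ onto $\mathcal{B}$ does not increase its distance to any codeword, so the bound holds everywhere. $\Box$

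\end{document}
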